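\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\RSS}{RSS}

\title{High-dimensional networks in which minimum description length selects no false edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum description length (MDL) has been recommended for network estimation on the grounds that it returns part of the true neighbourhood of a node, however weak the edges are. Here we determine, for every graph, which false neighbours it can return. In a Gaussian graphical model a false neighbour must be joined to the node in one of two ways: (i) by three disjoint paths, or (ii) by two disjoint paths that are linked to each other. All other nodes are excluded with high probability once the penalty per edge is slightly above $2\log p$, with no minimum edge strength and with any nonlinear link function. Conversely, every node of type (i) or (ii) is the only node selected in some model with the given graph. So the guarantee holds at all nodes exactly when each block of the graph is a clique or a cycle. These are also exactly the graphs on which the irrepresentable condition of the nodewise lasso is automatic. With condition number $\kappa$, only paths within distance of order $\sqrt\kappa$ matter, up to a logarithmic factor, and this order is attained. Consequently, on almost every regular graph of fixed degree, MDL avoids false edges in every well-conditioned model.
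\end{abstract}

\section{Introduction}
A network estimated from a modest sample will miss its weakest edges. We may still hope that the edges it does show are real. \citet{Waldorp} makes this the goal of high-dimensional nodewise selection: the selected neighbourhood $\hat S$ should be contained in the true neighbourhood $S$, without a lower bound on the edge weights (a beta-min condition). He recommends minimum description length (MDL) for the purpose, and his Proposition 5.1 compares $S$ with the sets that contain it.

A search over all subsets can go wrong in a second way. A node outside $S$ may summarise several weak neighbours at the cost of a single parameter, and then it takes their place. A larger penalty does not cure this, because it only changes which edges count as weak. Whether such a substitute exists depends on how the neighbours are connected to the rest of the network. We therefore ask: given the graph, which nodes can be selected falsely, and in which graphs are there none?

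Existing guarantees for subset selection put conditions on the parameter values. Exact recovery uses a beta-min or separation condition \citep{Chen,Guo,Zhang}. \citet{Zhu} show that best subsets smaller than $S$ avoid false variables under a margin condition on the signal, and that this condition is nearly necessary. \citet{Sardy} calibrate a criterion to avoid false variables when $S$ is empty. For the lasso, false edges are excluded by an irrepresentable condition, which holds automatically in graphs without cycles \citep{MB}.

On the graphical side, the ordering of correlations along a tree is well understood \citep{Chow,Chaudhuri}. Locally tree-like graphs have been treated under correlation decay or walk-summability, together with a minimum edge strength \citep{Netrapalli,Anandkumar}. Parallel paths \citep{Bento} and the diamond \citep{Meinshausen} are known counterexamples for particular methods. We know of no earlier result that locates the boundary between these positive and negative cases.

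Our contribution is to locate it, pair by pair and for every graph. The main observation is that a single cycle never produces a substitute, whatever the signs and strengths of its edges, whereas a cycle with one suitably placed extra path can. We turn this into a finite-sample guarantee with the smallest possible leading constant in the penalty, and we prove a matching converse.

Section~\ref{sec:setting} describes the model and the criterion. In Section~\ref{sec:population} we compare the mean squared errors of competing neighbourhoods and identify the graphs. Section~\ref{sec:selection} carries this over to selection from data, and Section~\ref{sec:examples} gives examples. The proofs are in the appendices.

\section{Description length in the Gaussian graphical model}\label{sec:setting}
Let $X\sim N(0,\Sigma)$ be indexed by a set $V$ of $p$ nodes, and put $\Theta=\Sigma^{-1}$. The graph $G$ of the model joins $i\ne j$ when $\Theta_{ij}\ne0$, and separation in $G$ implies conditional independence \citep{Lauritzen}. For $\kappa>1$ we write $\mathcal P(G,\kappa)$ for the models with graph $G$ in which $\Sigma$ has condition number at most $\kappa$. Edges in this class may be arbitrarily weak.

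\subsection{Nodewise regression}
Fix a node $v$ with neighbourhood $S$, and an integer $d\ge\max\{|S|,1\}$. The regression of $X_v$ on the other nodes has coefficients $\beta_j=-\Theta_{vj}/\Theta_{vv}$, with support $S$. A set $J$ of predictors has mean squared error $\sigma_J^2=\var(X_v\mid X_J)$. The data are a matrix $\mathbf X$, whose $n$ rows are independent observations of the $p-1$ predictors, and a response $Y\in\mathbb R^n$. We write $\hat\sigma_J^2=\RSS(J)/n$ for the residual variance of the least squares fit of $Y$ on the columns in $J$.

\subsection{The selection criterion}
We consider
\begin{equation}\label{eq:criterion}
F(J)=n\log\hat\sigma_J^2+\lambda|J|,\qquad |J|\le d,
\end{equation}
and call $J$ a \emph{$c$-minimiser} if $F(J)\le\min F+c\lambda$. In asymptotic statements $d$ is fixed and $\hat S$ is any $c_n$-minimiser, for a given sequence $c_n\to0$.

The tolerance lets us treat different codes together. Twice the MDL code length equals $F(J)$ with $\lambda=\log n+2\log p$, plus a term for the Fisher volume of the parameter space. The part $2\log p$ pays for naming a predictor. If the parameter space is a ball of fixed radius, the volume term is of smaller order than $\lambda$, as is the effect of a fixed ridge parameter. The risk inflation criterion \citep{Foster} and the extended BIC \citep{Chen} are covered in the same way.

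\subsection{Model misspecification}\label{sec:misspecification}
In the Gaussian model $Y$ consists of the observations of $X_v$. Our guarantee for a single node needs much less. We assume only that $Y$ is conditionally independent of $\mathbf X$ given $\mathbf X\beta$, and that almost surely $Y$ is not a multiple of $\mathbf X\beta$. This allows any link function, including the sigmoid used by \citet{Waldorp}, as well as heteroscedastic noise and noise without moments. That linear fits tolerate an unknown link when the predictors are Gaussian goes back to \citet{Brillinger}.

\section{Mean squared error and the shape of the network}\label{sec:population}
Paths between two nodes are called disjoint if they share only their ends. We call two non-adjacent nodes $v$ and $w$ \emph{exposed} if they are joined by
\begin{itemize}
\item[(i)] three disjoint paths, or
\item[(ii)] two disjoint paths whose interiors are linked by a path that avoids $v$ and $w$.
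\end{itemize}
Otherwise they are \emph{protected}. In (ii) we shorten the link so that it meets the two paths only at its ends. In either case the union of the three paths is a \emph{witness} for the pair. The smallest witnesses are the complete bipartite graph $K_{2,3}$ and the diamond, which is a four-cycle with one chord.

Let $A$ be a set of predictors that are already in the model. The gain from adding node $j$ is $g_j(A)=\sigma_A^2-\sigma_{A\cup\{j\}}^2$. Put
\[
R=8\sqrt\kappa\,\log(2\kappa d),
\]
and let $E(A)$ be the set of nodes $w$ such that $v$ and $w$ have a witness that avoids $A$ and lies within graph distance $R$ of $v$. A protected node never belongs to $E(A)$.

\begin{theorem}[Exchange inequality]\label{thm:exchange}
In every model in $\mathcal P(G,\kappa)$, for every set $A$ of predictors and every predictor $w\notin A\cup S\cup E(A)$,
\begin{equation}\label{eq:exchange}
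g_w(A)\le\Bigl(1-\frac1{2\kappa^3}\Bigr)\max_{j\notin A\cup\{v\}}g_j(A).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:exchange}. The gap in \eqref{eq:exchange} is relative, so it does not shrink when the edges at $v$ become weak. This is why no beta-min condition will be needed. For every exposed pair the inequality can fail (Appendix~\ref{app:models}).

\begin{proposition}\label{prop:realise}
There is an absolute constant $C_0$ with the following property. If $v$ and $w$ have a witness with $L$ nodes, then in some model in $\mathcal P(G,C_0L^2)$ the node $w$ has a larger absolute correlation with $v$ than every other node has.
\end{proposition}

Three long paths of equal length thus put the best single predictor at a distance of order $\sqrt\kappa$ from $v$. So $R$ is optimal up to its logarithmic factor.

A block of a graph is a maximal connected subgraph without a cut node of its own. A graph whose blocks are all cliques or cycles is called a \emph{block-cactus} graph. In graph theory the connected ones are known as the graphs that cannot be contracted to a diamond \citep{Kaminski}. To compare with the lasso, standardise all variables and let $\gamma^w$ be the coefficients in the regression of $X_w$ on $X_S$. The irrepresentable (neighbourhood stability) condition of \citet{MB} is
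\begin{equation}\label{eq:irrep}
\Bigl|\sum_{a\in S}\gamma^w_a\sign(\beta_a)\Bigr|<1\qquad\text{for all }w\notin S\cup\{v\}.
\end{equation}

\begin{theorem}\label{thm:cactus}
The following properties of a graph $G$ are equivalent.
\begin{itemize}
\item[(a)] $G$ is a block-cactus graph.
\item[(b)] $G$ has no exposed pair.
\item[(c)] In every model with graph $G$, at every node and for every $k\le|S|$, each set of $k$ predictors with the smallest mean squared error is contained in $S$.
\item[(d)] In every model with graph $G$, condition \eqref{eq:irrep} holds at every node.
\end{itemize}
\end{theorem}
We prove this in Appendix~\ref{app:cactus}.

\section{Nodewise selection without a minimum edge strength}\label{sec:selection}
With data, a node can also enter by chance. Our main result shows that the penalty needed to keep out pure noise also keeps out all protected nodes.

\begin{theorem}\label{thm:main}
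For every $\kappa>1$ and $\eta>0$ there is a constant $C$ with the following property. Take any graph $G$, any model in $\mathcal P(G,\kappa)$, a response as in Section~\ref{sec:misspecification}, and $0<\epsilon<1$. Suppose that
\[
\lambda\ge(2+\eta)\log p+C\bigl(d^2\log(2d)+\log(1/\epsilon)\bigr)
\qquad\text{and}\qquad n\ge Cd^3\lambda .
\]
Then, with probability at least $1-\epsilon$, every $(1/C)$-minimiser $J$ satisfies
\[
w\in E(J\setminus\{w\})\qquad\text{for all }w\in J\setminus S .
\]
In particular, $J\subseteq S$ if $G$ is a block-cactus graph.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The constant $2$ cannot be lowered even for the empty graph, where the best noise variable reduces $n\log\hat\sigma^2$ by $(2+o_P(1))\log p$ \citep[cf.][]{Foster}. The guarantee also leaves room for discoveries: an exact minimiser inside $S$ contains every neighbour whose removal from $S$ raises $n\log\hat\sigma^2$ by more than $d\lambda$.

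The converse holds already for a correctly specified model (Appendix~\ref{app:network}). In it the graph may be fixed or may grow with $n$.

\begin{theorem}\label{thm:converse}
Fix $L$, and suppose that $v$ and $w$ have a witness with at most $L$ nodes. If $\lambda\to\infty$ and $\lambda/n\to0$, there is a sequence of models in $\mathcal P(G,C_0L^2)$ along which $\mathbb P(\hat S\subseteq S)\to0$. If in addition $\lambda\ge(2+\eta)\log p$ for some $\eta>0$, then $\mathbb P(\hat S=\{w\})\to1$.
\end{theorem}

The criterion of \citet{Waldorp} has no $\log p$ term and uses $\|\hat\beta_J\|$ as the radius of the parameter ball. For a fixed graph, the models in the proof have $\|\hat\beta_J\|^2=n^{-1+o_P(1)}$ for all non-empty $J$ when $\lambda=2\log n$. With a fixed ridge parameter, twice his code length is then \eqref{eq:criterion} with this $\lambda$, up to $o_P(\log n)$. Hence that criterion, minimised over all subsets, can fail on every graph that is not block-cactus.

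\subsection{The entire network}
Now run the selection at every node. The \emph{or}-rule keeps an edge if either end selects the other, and the \emph{and}-rule keeps it if both do. Let $G_p$ be graphs with $p\to\infty$ nodes and all degrees at most $d$. Let $L_p$ be the smallest number of nodes in a witness in $G_p$, with $L_p=\infty$ if there is none.

\begin{proposition}\label{prop:network}
Let the data be Gaussian, and let $\lambda\to\infty$ and $\lambda/n\to0$. For each $\kappa$ there is a constant $C_\kappa$ such that the following hold.
\begin{itemize}
\item[(a)] If $L_p\to\infty$ and $\lambda\ge C_\kappa\log p$, the probability that the or-rule keeps a false edge tends to $0$, uniformly over $\mathcal P(G_p,\kappa)$.
\item[(b)] If $L_p$ is bounded, then for some $\kappa$ this probability tends to $1$ along a sequence of models in $\mathcal P(G_p,\kappa)$.
\item[(c)] If $\lambda\ge C_\kappa\log p$, then for any $L_p$, with probability tending to $1$ uniformly over $\mathcal P(G_p,\kappa)$, both ends of every false edge kept by the and-rule have degree at least four. Degree four can occur.
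\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:network}. A witness has more edges than nodes, and a uniformly random $d$-regular graph contains a given graph of this kind with probability tending to $0$ \citep{Wormald}. So part (a) applies to almost every $d$-regular graph, for every fixed $\kappa$, even if the edge weights are chosen after seeing the graph.

\section{Examples}\label{sec:examples}
In the diamond, let $v$ have neighbours $a$ and $b$. Given $X_v$, let $X_a$ and $X_b$ be uncorrelated, and let each have correlation $1/\sqrt3$ with $X_w$. Make the two edges at $v$ equal and weak, so that each reduces $n\log\hat\sigma^2$ by about $s\lambda$. Then $w$ alone reduces it by about $\frac43s\lambda$. The selected set is eventually empty if $s<3/4$, equal to $\{w\}$ if $3/4<s<3/2$, and correct if $s>3/2$. As the evidence grows, the false edge therefore appears before either true edge.

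Now remove the edge between $a$ and $b$, keeping the correlations with $w$ and the coefficients at $v$. The conditional correlation of $X_a$ and $X_b$ becomes $1/3$. The reduction due to $w$ is unchanged, but that due to $a$ rises to $\frac{16}9s\lambda$, so $w$ is never preferred. Table~\ref{tab} lists some further consequences.

\begin{table}[ht]\centering
\begin{tabular}{lcc}\toprule
network & or-rule & and-rule\\\midrule
trees, rings and other block-cactus graphs & no & no\\
almost every $d$-regular graph & no & no\\
diamond, $K_{2,3}$, hexagonal lattice & yes & no\\
two diamonds sharing their non-adjacent pair & yes & yes\\\bottomrule
\end{tabular}
\caption{Whether false edges can persist in the setting of Proposition~\ref{prop:network}. Small graphs are padded with isolated nodes.}\label{tab}
\end{table}

\section{Conclusion and discussion}
We asked which false neighbours MDL can select when edges may be arbitrarily weak. Once the penalty is large enough to exclude noise, the answer depends on the graph: they are the exposed nodes. The goal of selecting only true neighbours is therefore met on block-cactus graphs, and on large sparse graphs that look like them locally. On any other fixed graph it fails for some edge weights, however the penalty per edge is tuned between $1\ll\lambda\ll n$. In practice, then, an estimated edge deserves most scrutiny where short cycles overlap.

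Some questions remain. We have not optimised the dependence on $d$ in Theorem~\ref{thm:main}. Our characterisation is exact for single neighbourhoods and for the or-rule, but for the and-rule we have only necessary conditions for a false edge. Finally, the protection on a cycle comes from a Gaussian calculation, and we do not know whether it extends to Ising networks.

\appendix
\section{The exchange inequality (Section~\ref{sec:population})}\label{app:exchange}
Multiply $\Sigma$ by a constant so that its eigenvalues lie in $[1/\kappa,1]$. Given $A$, put
\[
U=V\setminus(A\cup\{v\}),\quad \Psi=(\Theta_{UU})^{-1},\quad h=-\Theta_{Uv},\quad \mu=\Psi h,\quad t_j=\mu_j/\sqrt{\Psi_{jj}},
\]
and $t^*=\max_j|t_j|$. The eigenvalues of $\Psi$ also lie in $[1/\kappa,1]$. Given $X_A$ and $X_v$, the vector $X_U$ has covariance $\Psi$, and $\mu$ is the coefficient of $X_v$ in its mean. By Bayes' rule,
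\begin{equation}\label{eq:bayes}
\sigma_{A\cup\{j\}}^{-2}=\sigma_A^{-2}+t_j^2 .
\end{equation}
The first lemma bounds the $\ell_1$ norm of a vector of regression coefficients, as in the recovery condition of \citet{Tropp}, but conditionally on the response.

\begin{lemma}\label{lem:cycle}
If $v$ and $w$ are protected in $G-A$, then $|t_w|\le(1-\kappa^{-2})t^*$.
\end{lemma}
\begin{proof}
Let $\tilde X\sim N(0,\Psi)$, whose graph is the subgraph of $G$ induced on $U$. The variable $Z=h^\top\tilde X$ involves only nodes of $S$, and $t_j$ is its covariance with the standardised $\tilde X_j$. A $2\times2$ principal submatrix of $\Psi$ with eigenvalues $l_1,l_2$ and correlation $\rho$ has $1-\rho^2\ge4l_1l_2/(l_1+l_2)^2$. So all correlations in $\Psi$ are at most $(\kappa-1)/(\kappa+1)$ in absolute value.

Since (i) fails, Menger's theorem gives a smallest set of at most two nodes that separates $v$ from $w$ in $G-A$. Given the variables in this set, $\tilde X_w$ is independent of $Z$. If the set is empty, $t_w=0$. If it is $\{a\}$, then $t_w=\rho_at_a$, where $\rho_a$ is the correlation of $\tilde X_a$ and $\tilde X_w$, and the claim follows.

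If the set is $\{a,b\}$, there are two disjoint paths from $v$ to $w$, one through $a$ and one through $b$. Since (ii) fails, $w$ separates $a$ from $b$ in the graph on $U$. So $\tilde X_a$ and $\tilde X_b$ have correlation $\rho_a\rho_b$. Regressing $\tilde X_w$ on these two variables gives
\[
t_w=\frac{\rho_a(1-\rho_b^2)\,t_a+\rho_b(1-\rho_a^2)\,t_b}{1-\rho_a^2\rho_b^2},
\qquad\text{so}\qquad
|t_w|\le\frac{|\rho_a|+|\rho_b|}{1+|\rho_a\rho_b|}\,t^* .
\]
The last fraction increases in $|\rho_a|$ and $|\rho_b|$, so it is at most $(\kappa^2-1)/(\kappa^2+1)\le1-\kappa^{-2}$.
\end{proof}

To discard distant witnesses we use polynomial approximation of the inverse, following \citet{Demko}.

\begin{lemma}\label{lem:local}
If $w\in U\setminus(S\cup E(A))$, then $|t_w|\le(1-\frac12\kappa^{-2})t^*$.
\end{lemma}
\begin{proof}
Let $A'$ consist of $A$ and all nodes at distance more than $R$ from $v$. Define $U',\Psi',\mu',t'$ from $A'$, and extend the vectors by zero to $U$. The vector $h$ is unchanged. Either $w\in A'$ or Lemma~\ref{lem:cycle} applies to $A'$, so $|t'_w|\le(1-\kappa^{-2})\max_j|t'_j|$.

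Let $m=\lceil\frac52\sqrt\kappa\log(2\kappa d)\rceil$, so that $2m\le R$. A rescaled Chebyshev polynomial gives a polynomial $q$ of degree $m-1$ with
\[
\max_{1\le x\le\kappa}|1-xq(x)|\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^m\le2e^{-2m/\sqrt\kappa}\le2(2\kappa d)^{-5}=:\delta .
\]
Hence $\|\Psi-q(\Theta_{UU})\|\le\delta$, and likewise for $U'$. Entries of a matrix power are sums over walks. Therefore $q(\Theta_{UU})h$ and $q(\Theta_{U'U'})h$ coincide and vanish beyond distance $m$ from $v$, and the two matrices have the same diagonal entries within distance $m$.

For $j$ within distance $m$, it follows that $|\mu_j-\mu'_j|\le2\delta\|h\|$ and $|\Psi_{jj}-\Psi'_{jj}|\le2\delta$. For the other $j$, both $|\mu_j|$ and $|\mu'_j|$ are at most $\delta\|h\|$. Since $|\mu'_j|\le\|h\|$ and the diagonal entries lie in $[1/\kappa,1]$, we obtain $|t_j-t'_j|\le3\kappa^{3/2}\delta\|h\|$ for all $j$.

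Finally, $h$ has at most $d$ non-zero entries, so $\|h\|^2/\kappa\le h^\top\mu\le\sqrt d\,\|h\|\,t^*$. Thus $|t_j-t'_j|\le3\kappa^{5/2}\sqrt d\,\delta t^*\le t^*/(4\kappa^2)$ for all $j$. Applying this on both sides of the inequality for $t'$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
By \eqref{eq:bayes}, $g_j(A)=\sigma_A^4t_j^2/(1+\sigma_A^2t_j^2)$, and we may assume $t^*>0$. Put $x=(\sigma_At^*)^2$ and $y=(t_w/t^*)^2$. Then $1+x\le\kappa$, because $1+x$ is a ratio of two conditional variances of $X_v$. Also $1-y\ge\frac12\kappa^{-2}$ by Lemma~\ref{lem:local}. Hence
\[
\frac{g_w(A)}{\max_jg_j(A)}=1-\frac{1-y}{1+xy}\le1-\frac1{2\kappa^3}.\qedhere
\]
\end{proof}

\section{Models for exposed pairs (Section~\ref{sec:population})}\label{app:models}
\begin{lemma}\label{lem:witness}
Given a witness with $L$ nodes for $v$ and $w$, there are a correlation matrix $\Psi$ and a vector $h$, indexed by $V\setminus\{v\}$, with the following properties. The graph of $\Psi$ has only edges of the witness, its condition number is $O(L^2)$, and $h$ is supported on the neighbours of $v$ in the witness. Moreover, $\tau=\Psi h$ satisfies
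\begin{equation}\label{eq:witness}
|\tau_j|<\tau_w\quad(j\ne w)\qquad\text{and}\qquad h^\top\Psi h<2\tau_w^2 .
\end{equation}
\end{lemma}
\begin{proof}
We construct $\tilde X\sim N(0,\Psi)$ and $Z=h^\top\tilde X$, so that $\tau_j=\cov(\tilde X_j,Z)$. Nodes outside the witness are independent of all others.

\emph{Type (i).} Without $v$, the witness is a tree with centre $w$ and three legs, ending in $a_1,a_2,a_3$. Take the Gaussian Markov tree with correlation $(3/4)^{1/\ell}$ on each edge of a leg of length $\ell$, and put $Z=\sum_i\tilde X_{a_i}$. A node on a leg has some correlation $x\in[3/4,1)$ with $w$, so its value of $\tau$ is $\frac34(1/x+2x)<\frac94=\tau_w$. Also $\var Z=51/8<2\tau_w^2$.

\emph{Type (ii).} Without $v$, the witness is a cycle through $w$ and the two ends $x,y$ of the link. Attached to it are paths, possibly of length zero, from $x$ and $y$ to neighbours $a$ and $b$ of $v$. Give the nodes of the cycle positions $\phi_j$ on a circle of length $2\pi/3$. Put $x,w,y$ at $0,\pi/6,\pi/3$, and space the other nodes evenly on the three arcs. On the cycle define $\Psi_{ij}=\psi(\phi_i-\phi_j)$, where
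\[
\psi(t)=\frac{\sin(\pi/3-|t|)}{\sin(\pi/3)}=\frac{8\sqrt3}{\pi}\sum_{k=1,3,5,\dots}\frac{\cos(3kt/2)}{9k^2-4},\qquad|t|\le2\pi/3 .
\]
The Fourier series extends $\psi$ to a function with $\psi(t+2\pi/3)=-\psi(t)$. All its coefficients are positive, so this matrix is positive definite.

Let $\delta_-$ and $\delta_+$ be the gaps on the two sides of $\phi_i$, and let $f(t)=\psi(t-\phi_j)$. Since $f''=-f$ within each gap,
\[
(\cot\delta_-+\cot\delta_+)f(\phi_i)-\frac{f(\phi_i-\delta_-)}{\sin\delta_-}-\frac{f(\phi_i+\delta_+)}{\sin\delta_+}
=f'(\phi_i-)-f'(\phi_i+)=\frac2{\sqrt3}\mathbf 1\{i=j\}.
\]
This identifies the inverse matrix, with a change of sign on the edge that closes the circle. Its graph is the cycle, and its diagonal entries are $\frac{\sqrt3}2(\cot\delta_-+\cot\delta_+)=O(L)$.

Continue from $x$ to $a$ by a Markov chain with equal edge correlations whose product is $r_a=9/10$, taking $r_a=1$ if $a=x$. Do the same from $y$ to $b$, and put $Z=\tilde X_a/r_a+\tilde X_b/r_b$. On the cycle,
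\[
\tau_j=\psi(\phi_j)+\psi(\phi_j-\pi/3)=
\begin{cases}\frac2{\sqrt3}\cos(\phi_j-\pi/6),&0\le\phi_j\le\pi/3,\\ 2\cos\phi_j,&\pi/3\le\phi_j<2\pi/3,\end{cases}
\]
so $|\tau_j|$ has its unique maximum $2/\sqrt3$ at $w$. Since $\Psi_{xy}=0$, nodes on the attached paths have $0<\tau_j\le10/9<2/\sqrt3$, and $\var Z\le200/81<8/3$.

In both cases $\|\Psi\|\le L$. An edge of a Markov chain with correlation $\rho$ contributes at most $1/(1-\rho^2)=O(L)$ to a diagonal entry of $\Psi^{-1}$. So $\Psi^{-1}$ has entries $O(L)$, at most four of them non-zero in each row, and $\|\Psi^{-1}\|=O(L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realise}]
Let $X_v$ be standard normal and independent of $\tilde X$. For $\zeta>0$ put
\begin{equation}\label{eq:model}
X_j=\tilde X_j+\zeta\tau_jX_v\qquad(j\ne v).
\end{equation}
The precision matrix equals $\Psi^{-1}$ away from $v$, and $\Theta_{jv}=-\zeta h_j$. So the graph of this model lies in the witness. For small $\zeta$ its condition number is at most twice that of $\Psi$. By \eqref{eq:witness}, $w$ is the unique node most correlated with $v$. Sufficiently small non-zero entries of $\Theta$ on the remaining edges of $G$ preserve this and make the graph equal to $G$.
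\end{proof}

\section{Block-cactus graphs (Section~\ref{sec:population})}\label{app:cactus}
\begin{proof}[Proof of Theorem~\ref{thm:cactus}]
\emph{(a) implies (b).} A witness has no cut node, so it lies in a single block. That block has a non-adjacent pair and a node of degree at least three, so it is neither a clique nor a cycle.

\emph{(b) implies (a).} Take a block with non-adjacent nodes $v,w$, and a shortest cycle through both. A chord would either shorten the cycle or expose the pair. So the cycle is chordless and has at least four nodes. Suppose the block has a node $z$ outside the cycle. Then two paths, disjoint apart from $z$, lead from $z$ to the cycle and first meet it at distinct nodes $x,y$. If $x$ and $y$ are not adjacent, they are exposed by (i). Otherwise let $z'$ be the neighbour of $y$ on the cycle other than $x$; it is not adjacent to $x$. If $z$ is adjacent to $z'$, then $x$ and $z'$ are exposed by (i). If not, $z$ and $z'$ are exposed by (ii), with the edge $xy$ as the link. Hence the block is the cycle.

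\emph{(b) is equivalent to (c).} Assume (b), and let $|J|\le|S|$ and $w\in J\setminus S$. The set $A=J\setminus\{w\}$ misses a neighbour, so $h\ne0$ in Appendix~\ref{app:exchange} and $\max_jg_j(A)>0$. By \eqref{eq:exchange}, exchanging $w$ for a maximiser strictly lowers the mean squared error. The converse is Proposition~\ref{prop:realise}.

\emph{(a) implies (d).} If $w$ is not connected to $v$, then $\gamma^w=0$. Otherwise all paths from $w$ reach $v$ through one block, which they enter at one node $u\ne v$, possibly $u=w$. Then $\gamma^w=\Sigma_{wu}\gamma^u$. If $u\in S$, then $\gamma^u$ is a coordinate vector and \eqref{eq:irrep} holds. If not, the block is a cycle, and $\gamma^u$ is supported on the two neighbours $a,b$ of $v$ in it. Change signs so that $\beta_a,\beta_b>0$. Given $X_u$, the variables $X_a,X_v,X_b$ form a Markov chain with the original precision entries $\Theta_{va},\Theta_{vb}<0$. Hence $\cov(X_a,X_b\mid X_u)>0$, that is, $\Sigma_{ab}>\Sigma_{au}\Sigma_{bu}$. It follows that
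\[
|\gamma^u_a+\gamma^u_b|=\frac{|\Sigma_{au}+\Sigma_{bu}|}{1+\Sigma_{ab}}\le\frac{|\Sigma_{au}+\Sigma_{bu}|}{1+\Sigma_{au}\Sigma_{bu}}<1 .
\]

\emph{(d) implies (b).} For an exposed pair take $\Psi$ from Lemma~\ref{lem:witness}, and let $\gamma$ be the coefficients of $\tilde X_w$ on $\tilde X_S$. Then $\tau_w=\sum_{a\in S}\gamma_a\tau_a$, so $\|\gamma\|_1>1$ by \eqref{eq:witness}. Start from \eqref{eq:model} with $\zeta=0$. Add small weights on the missing edges of $G$, with $\sign(\beta_a)=\sign(\gamma_a)$ whenever $\gamma_a\ne0$. By continuity \eqref{eq:irrep} fails.
\end{proof}

\section{MDL excludes protected nodes (Section~\ref{sec:selection})}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale $\Sigma$ as in Appendix~\ref{app:exchange}. We first choose $\delta>0$ small and then $C\ge1/\delta$ large, both depending only on $\kappa$ and $\eta$. Put $\delta_1=\delta/d$. All sets below are sets of predictors, and $P_I$ is the projection on the columns of $\mathbf X$ in $I$.

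\emph{Step 1: signal and noise.} Let $M=\mathbf X\beta$ and write $Y=\theta M+e$ with $e$ orthogonal to $M$. Rescaling $Y$ shifts $F$ by a constant, so we may assume $\|e\|^2=n$. Each column of $\mathbf X$ is a fixed multiple of $M$ plus a Gaussian remainder, and these remainders are jointly independent of $(M,Y)$. So, given $(M,Y)$, the vector $\xi=\mathbf X^\top e/\sqrt n$ is centred Gaussian, with covariance at most that of the predictors. In particular $\xi_I^\top\Sigma_{II}^{-1}\xi_I$ is stochastically at most $\chi^2_{|I|}$. With $\hat\Sigma=\mathbf X^\top\mathbf X/n$ we have $\|P_Ie\|^2=\xi_I^\top\hat\Sigma_{II}^{-1}\xi_I$.

\emph{Step 2: two likely events.} Let $H_0=S$, and obtain $H_{\ell+1}$ from $H_\ell$ by adding all predictors $j$ with $|\Sigma_{ij}|>\delta_1/(\kappa d)$ for some $i\in H_\ell$. Rows of $\Sigma$ have norm at most one, so $H=H_d$ has at most $d(1+\kappa^2d^2/\delta_1^2)^d$ elements. For each $A$ fix a maximiser $j(A)$ of $g_j(A)$. Let $\mathcal A$ consist of the sets $A\subseteq H$ with $|A|\le d$, together with the sets $A\cup\{j(A)\}$ for those with $|A|<d$. This family is not random, and $\log|\mathcal A|\le C_1d^2\log(2d)$ with $C_1=C_1(\kappa,\delta)$.

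Put $\omega=(2+3\eta/4)/(2+\eta)<1$. We claim that, with probability at least $1-\epsilon$,
\begin{align}
(1-\delta_1)\Sigma_{II}\preceq\hat\Sigma_{II}&\preceq(1+\delta_1)\Sigma_{II}&&\text{for all }|I|\le2d,\label{eq:gram}\\
\|P_{A\cup W}e\|^2&\le\omega\lambda|W|+\delta\lambda&&\text{for all }A\in\mathcal A,\ |W|\le d.\label{eq:noise}
\end{align}
The singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{Davidson}. Since $n\ge Cd^3\lambda$, a union bound over at most $p^{2d}$ sets gives \eqref{eq:gram} with probability at least $1-\epsilon/2$.

Next, $\mathbb P(\chi^2_{2d}>x)\le(1-2u)^{-d}e^{-ux}$ for $u=1/(2+\eta/2)$. There are at most $|\mathcal A|p^k$ pairs $(A,W)$ with $|W|=k$. So, with probability at least $1-\epsilon/2$, every $I=A\cup W$ satisfies
\[
\xi_I^\top\Sigma_{II}^{-1}\xi_I\le(2+\eta/2)\Bigl(|W|\log p+\log\frac{2(d+1)|\mathcal A|}{\epsilon(1-2u)^d}\Bigr).
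\]
Together with \eqref{eq:gram} and the assumption on $\lambda$, this gives \eqref{eq:noise}. The rest of the proof is deterministic.

\emph{Step 3: comparison with the population.} Put $B(I)=n\theta^2(\sigma_I^2-\sigma_S^2)$. For $|I|\le d$, the quantities $\|(\mathrm{Id}-P_I)\theta M\|^2$ and $B(I)$ are minima of the quadratic forms of $\hat\Sigma$ and $\Sigma$ over the same vectors, all supported on $I\cup S$. By \eqref{eq:gram} they differ by at most $\delta_1B(I)$. For $A\subseteq I$ define
\[
\hat\Gamma(A,I)=\sqrt{\RSS(A)-\RSS(I)}=\|(P_I-P_A)Y\|,\qquad\Gamma(A,I)=\sqrt{B(A)-B(I)} .
\]
For $|I|\le d$ the triangle inequality gives
\begin{equation}\label{eq:error}
|\hat\Gamma(A,I)-\Gamma(A,I)|\le\sqrt{2\delta_1B(A)}+\|P_Ie\| .
\end{equation}

Let $J$ be a $\delta$-minimiser. Since $\RSS(S)\le n$, comparison with $S$ gives $\RSS(J)\le ne^{2d\lambda/n}\le n+4d\lambda$. By \eqref{eq:noise},
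\[
\RSS(J)\ge\RSS(J\cup S)=n-\|P_{J\cup S}e\|^2\ge n-2d\lambda .
\]
Therefore $\|(\mathrm{Id}-P_J)\theta M\|\le\hat\Gamma(J,J\cup S)+\|P_{J\cup S}e\|\le(\sqrt6+\sqrt2)\sqrt{d\lambda}$, and so
\begin{equation}\label{eq:bias}
B(J)\le16d\lambda .
\end{equation}
For every $|I|\le d$ we have $\RSS(I)\ge\RSS(J)\exp\{(|J|-|I|-\delta)\lambda/n\}$, and $|\RSS(J)/n-1|\le\delta$. Hence
\begin{equation}\label{eq:optimal}
\hat\Gamma(J\setminus W,J)^2\ge(1-2\delta)\lambda|W|\quad(W\subseteq J),\qquad
\RSS(I)\ge\RSS(J)-2\delta\lambda\quad(|I|=|J|).
\end{equation}

\emph{Step 4: $J\subseteq H$.} One of the $d+1$ disjoint sets $H_{\ell+1}\setminus H_\ell$, $0\le\ell\le d$, misses $J$. For this $\ell$ put $A=J\cap H_\ell$ and $W=J\setminus A$. All covariances between $W$ and $A\cup S$ are at most $\delta_1/(\kappa d)$ in absolute value. So a linear combination of $X_W$ and one of $X_{A\cup S}$ have correlation at most $\sqrt2\delta_1$. This gives $B(J)\ge(1-2\delta_1^2)B(A)$, whence $B(A)\le32d\lambda$ and $\Gamma(A,J)^2\le\delta_1B(A)$. By \eqref{eq:noise} and \eqref{eq:error},
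\[
\hat\Gamma(A,J)\le\sqrt{\omega\lambda|W|}+15\sqrt{\delta\lambda}.
\]
For small $\delta$ this contradicts \eqref{eq:optimal} unless $W$ is empty.

\emph{Step 5: the exchange.} Take $w\in J$ and put $A=J\setminus\{w\}$, $I=A\cup\{j(A)\}$ and $\Gamma_w=\Gamma(A,J)$. By Step 4 both $J$ and $I$ belong to $\mathcal A$. By \eqref{eq:bias}, $B(A)\le16d\lambda+\Gamma_w^2$. So for both $(A,J)$ and $(A,I)$ the right side of \eqref{eq:error} is at most $\sqrt\delta\,(7\sqrt\lambda+2\Gamma_w)$.

The first part of \eqref{eq:optimal} now forces $\Gamma_w\ge\sqrt\lambda/2$, so this error is at most $16\sqrt\delta\,\Gamma_w$. The second part gives $\hat\Gamma(A,I)\le\hat\Gamma(A,J)+\sqrt{2\delta\lambda}$. Hence $\Gamma(A,I)\le(1+35\sqrt\delta)\Gamma_w$, and for small $\delta$
\begin{equation}\label{eq:violate}
\frac{g_w(A)}{\max_jg_j(A)}=\frac{\Gamma_w^2}{\Gamma(A,I)^2}>1-\frac1{2\kappa^3}.
\end{equation}
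By Theorem~\ref{thm:exchange}, $w\in S\cup E(A)$.
\end{proof}

\section{Exposed nodes and the entire network (Section~\ref{sec:selection})}\label{app:network}
\begin{proof}[Proof of Theorem~\ref{thm:converse}]
There are finitely many witnesses with at most $L$ nodes up to relabelling, so we may fix one. By \eqref{eq:witness} there is an $s$ with
\[
s\tau_w^2>1>s(h^\top\Psi h-\tau_w^2).
\]
Use model \eqref{eq:model} with $\zeta^2=s\lambda/n$. The remaining edges of $G$ can be added with weights so small that the law of the sample changes by $o(1)$ in total variation, so we ignore them.

Let $T$ consist of $S$ and the nodes of the witness other than $v$. Its size is bounded. For $j\in T$, the sample covariance of $X_j$ and $X_v$ is $\zeta\tau_j+O_P(n^{-1/2})=\zeta(\tau_j+o_P(1))$. Hence, for $J\subseteq T$,
\[
\frac{F(\emptyset)-F(J)}\lambda=s\,\tau_J^\top\Psi_{JJ}^{-1}\tau_J-|J|+o_P(1).
\]
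The limit equals $s\tau_w^2-1>0$ at $\{w\}$ and is smaller at the other singletons. For $|J|\ge2$ it is at most $sh^\top\Psi h-2<s\tau_w^2-1$. So $\{w\}$ beats every other subset of $T$ by a margin of order $\lambda$, which proves the first claim.

If $\lambda\ge(2+\eta)\log p$, the conditions of Theorem~\ref{thm:main} eventually hold with $\eta/2$ and any fixed $\epsilon$. In this model $H\subseteq T$, so Step 4 of its proof gives $\mathbb P(\hat S\subseteq T)\to1$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
For (a), apply Theorem~\ref{thm:main} at every node with $\eta=1$ and $\epsilon=p^{-2}$. A ball of radius $R$ has at most $(d+1)^R$ nodes, so eventually no ball contains a witness. Part (b) follows from Theorem~\ref{thm:converse}.

For (c) we use the same event, on which \eqref{eq:violate} holds at every node. Suppose that non-adjacent nodes $v$ and $w$ select each other, and that the neighbourhood $S$ of $v$ has at most three elements. Write $\hat S_v,\hat S_w$ for the selected sets. Some witness avoids $\hat S_v\setminus\{w\}$, so at least two nodes of $S$ are missing from $\hat S_v$.

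Since $\log p/n\to0$, the singular value bound gives $\hat\sigma_J^2/\sigma_J^2\to1$ in probability, uniformly over nodes and over $|J|\le d$. Comparing $F(\hat S_v)$ with $F(S)$ then shows that
\[
\kappa^{-1}\sum_{a\in S\setminus\hat S_v}\beta_a^2\le\sigma^2_{\hat S_v}-\sigma_S^2=o_P(1).
\]
So all but at most one of the coefficients $\beta_a$ of node $v$ are uniformly $o_P(1)$.

Now use the notation of Appendix~\ref{app:exchange} for the regression of node $w$, with $A=\hat S_w\setminus\{v\}$. As $h_v=0$, row $v$ of $\Theta_{UU}\mu=h$ reads $\mu_v=\sum_{a\in S\cap U}\beta_a\mu_a$. Moreover,
\[
\var\sum_{a\in S\cap U}\beta_a\tilde X_a=\Psi_{vv}-1/\Theta_{vv}\le(1-1/\kappa)\Psi_{vv}.
\]
At most one term of this sum is not negligible, so
\[
|t_v|\le t^*\sum_{a\in S\cap U}|\beta_a|\sqrt{\Psi_{aa}/\Psi_{vv}}\le\bigl(\sqrt{1-1/\kappa}+o_P(1)\bigr)t^* .
\]
Since $\sqrt{1-1/\kappa}<1-\frac12\kappa^{-2}$, the conclusion of Lemma~\ref{lem:local} holds for $v$ with probability tending to one. Then so does \eqref{eq:exchange}, which contradicts \eqref{eq:violate} at node $w$.

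To see that degree four occurs, take independent triples $(X_a,X_b,X_w)$ and $(X_{a'},X_{b'},X_v)$ of standard normal variables, and let all other nodes be isolated. In each triple let the first two variables be uncorrelated and have correlation $1/\sqrt3$ with the third, so that $\Theta_{vv}=\Theta_{ww}=3$. Now set $\Theta_{va}=\Theta_{vb}=\Theta_{wa'}=\Theta_{wb'}=-\sqrt{3\lambda/n}$. With probability tending to one, node $v$ selects no isolated node (Step 4), and it selects $a'$ and $b'$, whose omission costs order $n$. As in the preceding proof, adding $J\subseteq\{a,b,w\}$ lowers $F$ by $\lambda(Q_J-|J|+o_P(1))$, where $Q_{\{a\}}=Q_{\{b\}}=1$, $Q_{\{w\}}=4/3$, and $Q_J\le2$ for all $J$. So $v$ selects $w$, and by symmetry $w$ selects $v$.
\end{proof}

\end{document}
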